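# Sharp Convergence Theory for Iterative LLM-Based Architecture Search: Finite Batches, Low-Rank Adapters and the Price of Novelty

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative LLM-based neural architecture search (NAS) retrains a generator on a growing corpus of its own successful programs. Adhikari, Timofte and Ignatov model this loop as a Cross-Entropy (CE) method and leave open the limit and rate of the elite probability $C_t$ under low-rank adaptation (LoRA). We analyse the loop at a fixed batch size $N$, without assuming that the model can represent its elite distribution, and prove four results. (1) With $d$ trainable parameters, $C_t$ falls below an earlier value by at most $\tilde O(d/N)$ over all later cycles together; a novelty filter adds an explicit and unavoidable price. (2) For every compact analytic family, including LoRA-adapted transformers, the loop without the filter converges almost surely to one of finitely many CE fixed-point levels $C^*$, with $C_t\ge C^*-O((\log t)^{-1-\alpha})$ for some $\alpha>0$. A finite-time version holds with any filter. (3) For convex families, such as mixtures of adapters, that limit is the best elite probability in the family, and the gap has an explicit $O(1/\log t)$ bound. (4) Both rates are optimal in the worst case. In particular, no geometric or polynomial rate holds in general, even for a rank-one adapter.

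## 1 Introduction

A language model can search for neural architectures by writing them as programs. In the scheme of Khalid et al. (2026), each cycle samples programs, keeps those that are both accurate and new, and fine-tunes the model on everything kept so far. Adhikari et al. (2026) relate this scheme to the CE method (Rubinstein, 1999). Their central convergence result, Theorem 3 with Corollary 4, concerns the probability $C_t$ of sampling an elite program in cycle $t$. It states that $C_{t+1}\ge C_t-O(N^{-1/2})$, that $C_t$ converges to a fixed point, and that $C_t\ge1-(1-\rho_0)^t$ for a sufficiently expressive family.

Their argument uses an infinite-sample consistency assumption and a quality-monotone projection assumption. At fixed $N$, its per-cycle errors are not summable. For LoRA (Hu et al., 2022), the authors leave both the limit and the rate open. *Do sampling errors accumulate? Where does a restricted generator end up, and how quickly? What does the novelty filter cost?* Our answers come from one potential function, which decreases along the sample path apart from a term charged to the filter. It needs neither convexity of the training loss nor uniqueness or continuity of its minimiser.

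Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the guarantees, Section 5 shows that they are sharp, and Section 6 discusses their scope. Complete proofs are in Appendix A.

## 2 Related Work

**CE and Expectation-Maximisation.** An ideal CE step at a fixed threshold is an EM step, so it cannot lower the elite probability (Dayan and Hinton, 1997; Brookes et al., 2019). Global convergence and rates are known with infinitely many samples for unrestricted or tabular models (Štrupl et al., 2021; Ferbach et al., 2024; Brun and Sun, 2026; Wang et al., 2026).

**Finite-Sample Self-Training.** The closest finite-sample result is due to Liu et al. (2026). They use fresh batches and a finite class containing each filtered distribution. Their error has order $N^{-1/2}$, and their failure probability grows with the number of rounds. Yang et al. (2025) study gradient steps with growing batches, and Yi et al. (2025) study verified retraining in Gaussian models. Barzilai and Shamir (2025) treat an accumulating corpus for a well-specified model without selection. Our bounds allow selection, accumulation and misspecification together.

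**Stochastic EM and Majorisation-Minimisation.** Without the novelty filter, the loop is a stochastic EM algorithm with steps of order $1/t$. Convergence to stationary points is known for exponential-family surrogates with a smooth minimiser (Delyon et al., 1999; Tran et al., 2026), and under convexity conditions on the surrogates (Mairal, 2013; Lyu, 2022). Part 1 of our Theorem 3 is an analogue of Lyu's stationarity rates. Those conditions need not hold for LoRA, where one extra sample can move the minimiser far away.

**Techniques We Borrow.** Lemma 7 combines a likelihood-ratio martingale, as in Wasserman et al. (2020), with a leader induction in the style of Kalai and Vempala (2005). Deriving rates from a Łojasiewicz inequality is standard (Attouch and Bolte, 2009; Tadić, 2015). The logarithmic potential for convex families adapts an idea of Csiszár and Tusnády (1984).

## 3 Mathematical Framework

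### 3.1 Architecture Space and Generator

Let $\mathcal A$ be the finite set of outputs within the generator's length limit. Quality is a function $q:\mathcal A\to[0,1]$, equal to zero on invalid programs. The elite set $\mathcal E=\{a:q(a)\ge\tau\}$ is non-empty. For a family $\mathcal F=\{p_\theta:\theta\in\Theta\}$, write
$$C(\theta)=p_\theta(\mathcal E),\qquad C_{\max}=\max_\theta C(\theta).$$

**Assumption 1 (Analytic Generator).** $\Theta$ is a compact convex semialgebraic subset of the unit ball of $\mathbb R^d$. Each $p_\theta(a)$ is positive and real-analytic in $\theta$ on a neighbourhood of $\Theta$. We fix $G\ge1$ bounding $\|\nabla\log p_\theta(a)\|$ and $\|\nabla^2\log p_\theta(a)\|_{\rm op}$ on $\Theta\times\mathcal A$.

After rescaling, this covers LoRA factors of any rank confined to a ball or box, in a transformer with GELU or SiLU activations, stabilised normalisation and untruncated softmax sampling.

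### 3.2 The Search Process

**Definition 1 (Search Loop).** Start from $\theta_0$ and a static corpus $\mathcal L$. Cycle $t=0,1,\dots$ has three steps.

1. **Generate.** Draw $N$ programs independently from $p_{\theta_t}$.
2. **Filter.** Before each draw, the past determines an *admissible* subset of $\mathcal E$. These subsets never grow. A draw joins the corpus if it is admissible.
3. **Fine-tune.** Let $\theta_{t+1}$ maximise the likelihood of $\mathcal L$ and all admitted programs. Ties are broken by a fixed function of the corpus.

Put $C_t=C(\theta_t)$ and $\rho_0=C_0$.

The MinHash–Jaccard loop of Adhikari et al., with its hash functions fixed, is an instance. We say the filter is *off* if the admissible set is always $\mathcal E$. Repeated programs then count with multiplicity.

Let $x_i$ be the $i$-th admitted program. Let $\phi_i$ and $\mathcal E_i$ be the parameter and admissible set in force when it was drawn. Its admission rate is $\nu_i=p_{\phi_i}(\mathcal E_i)$, and we write $e_i=p_{\phi_i}(\cdot\mid\mathcal E_i)$. Let $n_t$ count the admissions before cycle $t$. Set $m=n_1$ and $\ell=|\mathcal L|+N$.

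**Definition 2 (Price of Novelty).** The price of the first $n$ admissions is
$$\Pi_n=\sum_{i\le n}\frac{\lambda_i}{\max(i,m)},\qquad \lambda_i=\log\frac{C(\phi_i)}{\nu_i}\ge0 .$$

Here $e^{-\lambda_i}$ is the chance that an elite sample passes the filter. The price is zero when the filter is off, and small while near-duplicates are rare (Appendix B).

### 3.3 CE Fixed Points

**Definition 3 (Residual and Levels).** The CE residual is
$$r(\theta)=\sup_{\theta'\ne\theta}\frac{\big[\mathbb E_{a\sim p_\theta(\cdot\mid\mathcal E)}\log\big(p_{\theta'}(a)/p_\theta(a)\big)\big]_+}{G\|\theta'-\theta\|}.$$
The set of *levels* is $\mathcal V=\{C(\theta):r(\theta)=0\}$.

Thus $r(\theta)=0$ exactly when $p_\theta$ is a best fit to its own elite distribution, that is, a CE fixed point. By Jensen's inequality, the expectation above is at most $\log(C(\theta')/C(\theta))$. Hence $C_{\max}\in\mathcal V$.

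## 4 Main Theoretical Results

Fix $\delta\in(0,1)$. Let $\Delta=\max_\theta\sum_{a\in\mathcal L}\log(p_\theta(a)/p_{\theta_0}(a))$, which is zero if $\theta_0$ was fitted to $\mathcal L$. Define
$$b=3d+2,\qquad K(n)=b\log n+3d\log(11G)+2+\log\frac2\delta+\Delta,\qquad \Gamma(n)=\frac{K(n)+b}{n},$$
with $\Gamma(0)=\infty$.

### 4.1 Monotonicity over All Cycles

**Theorem 1 (Time-Uniform Monotonicity).** *Under Assumption 1, for any filter, with probability at least $1-\delta$,*
$$C_t\ge\rho_0\exp\big(-\Gamma(m)-\Pi_{n_t}\big)\qquad\text{for all }t\ge1 .$$
*For a finite family of positive distributions, the same holds with $\Gamma(m)=(\log(|\Theta|/\delta)+\Delta)/m$. Both statements remain true if fine-tuning merely returns a parameter whose training likelihood is at least that of $\theta_t$.*

*Proof sketch.* The current model fits the corpus at least as well as the models that generated it. After conditioning on admission, no model can fit it much better than they do. The current model therefore cannot have much less elite mass than the geometric mean of past admission rates. The error at corpus size $n$ enters this mean with weight $1/(n+1)$, which makes the errors summable. See Appendix A.1. ∎

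**Corollary 2 (Fast Error Rate).** *Suppose the filter is off, fix $s\ge1$, and take $\Delta=0$ in $\Gamma$. With probability at least $1-2\delta$,*
$$\inf_{t\ge s}C_t\ge C_s-8\Gamma(N)=C_s-O\!\left(\frac{d\log(2GN)+\log(1/\delta)}{N}\right).$$

### 4.2 Limit and Rate for LoRA Families

**Theorem 3 (Convergence and Rate).** *Under Assumption 1, $\mathcal V$ is finite. There is $\alpha>0$, depending only on the parametrised family and $\mathcal E$, such that the following hold for every $N\ge1$.*

1. *For any filter, with probability at least $1-\delta$, every $t$ with $n_t>2\ell$ satisfies*
$$\min_{s<t}r(\theta_s)^2\le\frac{6\log(1/\rho_0)+6\Gamma(m)+18\Pi_{n_t}+3}{\log(n_t/2\ell)} .$$

2. *Let $0<c\le C_{\max}$, and let $c^+$ be the smallest level that is at least $c$. There is a constant $A$, independent of $\delta$ and of the filter, with the following property. With probability at least $1-\delta$, every $t$ with $n_t>2\ell$ and $\rho_0e^{-\Gamma(m)-\Pi_{n_t}}\ge c$ satisfies*
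$$C_t\ge c^+\exp\!\left(-\frac{A}{(\log(n_t/2\ell))^{1+\alpha}}-2\Pi_{n_t}\right).$$

3. *If the filter is off, then almost surely $C_t$ converges to a level $C^*\in\mathcal V$, every limit point of $(\theta_t)$ is a CE fixed point, and*
$$C_t\ge C^*-O\big((\log t)^{-1-\alpha}\big).$$
*The limit and the implied constant may be random.*

Part 2 says that, up to the price of novelty, the process climbs at least to the next level above the floor given by Theorem 1. If that level is the highest one, the process approaches the ceiling $C_{\max}$.

*Proof sketch.* An exponential tilt of the martingale shows that the potential drops in proportion to $r^2/n$, up to lag and filter terms. Summing gives Part 1, and a Łojasiewicz inequality gives Part 2. A change of measure and Lévy's zero–one law rule out oscillation of $C_t$, even when the fitted parameter jumps. See Appendix A.2. ∎

### 4.3 Reaching the Ceiling with Mixtures

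Suppose now that $\mathcal F$ is a convex set of distributions, for example the mixtures of $d$ fixed adapters. Let $\kappa=\max_{a,\theta,\theta'}p_\theta(a)/p_{\theta'}(a)$.

**Theorem 4 (Global Convergence).** *Let Assumption 1 hold and let $\mathcal F$ be convex. There is $n_0\le(\kappa\ell K(1))^{O(1)}$ such that, for any filter, the following holds with probability at least $1-2\delta$. For every $t$ with $J=n_t\ge n_0$, put*
$$\nu^*=\max_\theta p_\theta(\mathcal E_J),\qquad B=\log(e\kappa/\nu^*).$$
*Then*
$$\sum_{\sqrt J<i\le J}\frac1i\Big(\frac{\nu^*}{\nu_i}-1\Big)\le B
\qquad\text{and}\qquad
C_t\ge\nu^*\exp\Big(-\frac{6B}{\log J}-\Pi_J\Big).$$
*If the filter is off, then $\nu^*=C_{\max}$ and $C_t\to C_{\max}$ almost surely.*

The first inequality contains no price term. However strict the filter is, the admission rates compete with the best rate that any model achieves on the programs still admissible.

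*Proof sketch.* We track the logarithm of the cumulative sampling mass on the best model's admissible programs. Optimality of the fit forces it to grow by about $\nu^*/(i\nu_i)$ at admission $i$. Its total growth is limited because the total mass is $J$. See Appendix A.3. ∎

## 5 Worst-Case Instances

**Theorem 5 (Sharpness).**

1. *For all $N,J\ge1$ and $\delta\le1/4$, there is a positive family of size $J+1$, with $\mathcal L=\emptyset$ and the filter off, for which $C_1<\rho_0(5\delta/|\Theta|)^{1/m}$ with probability greater than $\delta$.*

2. *For $\eta\in(0,1)$ and $\epsilon\in(0,1/2)$, there are two-model families, one for each $N$, with the following property under the filter that rejects exact repeats. As $N\to\infty$, $\Pi_m\to\log(1/\eta)$ in probability, and $C_1=(1+2\epsilon)\eta\rho_0$ with probability tending to one.*

3. *For every $N$ and $k\in\{4,8,12,\dots\}$, there is a rank-one adapter instance satisfying Assumption 1, with the filter off, such that with probability at least $0.9$ we have $C_t\to C_{\max}$ and*
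$$C_{\max}-C_t\ge c_k\,(\log(t+2))^{-1-2/(k-2)}\quad\text{for all }t,$$
*where $c_k>0$.*

4. *For all $N$ and $T$, there is a convex instance with the filter off, $d=1$, $G=4$, $\kappa=3$, $\Delta=0$ and $|\mathcal L|$ independent of $T$, such that with probability at least $0.9$,*
$$C_{\max}-C_t\ge\frac1{128\log(T+2)}\quad\text{for all }t\le T .$$

*Over any prescribed finite horizon, the inequalities in Parts 3 and 4 also hold with probability at least $0.8$ when exact repeats are rejected. This uses a larger space $\mathcal A$ with the same $C(\cdot)$, $r(\cdot)$, $d$, $G$ and $\kappa$.*

*Proof sketch.* Parts 1 and 2 use a worse model that fits the first corpus better. In Parts 3 and 4, fine-tuning reduces to computing a running mean, whose drift acts on the time scale $\log t$. See Appendix A.4. ∎

**Table 1.** Comparison with Adhikari et al. (2026). The first three rows of our results are for the filter off.

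| Question | Earlier statement | This paper | Sharpness |
|---|---|---|---|
| Loss of elite mass | $O(N^{-1/2})$ per cycle | $\tilde O(d/N)$ over all cycles | Theorem 5(1), finite families |
| Limit and rate under LoRA | Not characterised | Finitely many levels; rate $(\log t)^{-1-\alpha}$ | No universal $\alpha>0$, Theorem 5(3) |
| Global optimum | $C^*=1$ under an expressiveness assumption | $C^*=C_{\max}$ for convex families; gap $O(1/\log t)$ | Theorem 5(4) |
| Effect of the filter on $C_t$ | Not quantified | Factor $e^{-\Pi}$ | Theorem 5(2) |

## 6 Discussion and Limitations

**Relation to the geometric rate.** Assumption 1(d) of Adhikari et al. asks only for a model that gives every elite program positive probability. A family consisting of one positive distribution meets this condition and has $C_t\equiv\rho_0$. Their conclusions $C^*=1$ and $C_t\ge1-(1-\rho_0)^t$ therefore need a stronger hypothesis. Theorem 5 shows that the geometric rate also fails when the target $1$ is replaced by $C_{\max}$.

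**Limitations.** (i) The almost-sure limits above are for the filter off. With a filter, our guarantees are finite-time bounds, and those on $C_t$ weaken as the price grows. Theorem 5(2) shows that such a loss can occur. (ii) The constants $A$ and $\alpha$ are not explicit, and for non-convex families we do not identify which level is selected. (iii) Corollary 2 is informative only when $N$ exceeds $d$, up to logarithms. We do not predict the 73–76% plateau reported by Adhikari et al. (iv) Corollary 2, Theorem 3(3) and Theorem 4 use exact likelihood maximisation, as their model does. Appendix B extends Theorem 3(1–2) to local optimisers.

## 7 Conclusion

Fine-tuning on accumulated elite programs is stable at every adapter rank, because sampling errors do not build up across cycles. The same accumulation makes progress logarithmic in the worst case. Without a novelty filter, analytic families converge to a CE fixed-point level and convex families reach their ceiling. With a filter, the finite-time guarantees persist at an explicit price.

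## References

- Adhikari, Timofte and Ignatov (2026). Convergence theory for iterative LLM-based neural architecture search. arXiv:2605.30103.
- Attouch and Bolte (2009). On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116.
- Barzilai and Shamir (2025). When models don't collapse: on the consistency of iterative MLE. arXiv:2505.19046.
- Bolte, Daniilidis and Lewis (2007). The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17.
- Brookes, Busia, Fannjiang, Murphy and Listgarten (2019). A view of estimation of distribution algorithms through the lens of expectation-maximization. arXiv:1905.10474.
- Brun and Sun (2026). On the convergence of success conditioning for policy optimization. arXiv:2610.03642.
- Csiszár and Tusnády (1984). Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1.
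- Dayan and Hinton (1997). Using expectation-maximization for reinforcement learning. *Neural Comput.* 9.
- Delyon, Lavielle and Moulines (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.
- Ferbach, Bertrand, Bose and Gidel (2024). Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499.
- Hu et al. (2022). LoRA: low-rank adaptation of large language models. *ICLR*.
- Kalai and Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.
- Khalid, Ignatov and Timofte (2026). From memorization to creativity: LLM as a designer of novel neural architectures. arXiv:2601.02997.
- Liu, Dong, Shen and Lei (2026). A task-centric theory for iterative self-improvement with easy-to-hard curricula. arXiv:2602.10014.
- Lyu (2022). Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652.
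- Mairal (2013). Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650.
- Rubinstein (1999). The cross-entropy method for combinatorial and continuous optimization. *Methodol. Comput. Appl. Probab.* 1.
- Štrupl, Faccio, Ashley, Srivastava and Schmidhuber (2021). Reward-weighted regression converges to a global optimum. arXiv:2107.09088.
- Tadić (2015). Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stoch. Process. Appl.* 125.
- Tran et al. (2026). Tractable incremental estimation of softmax-gated mixtures of experts via stochastic majorization-minimization. arXiv:2601.19811.
- Wang, Chen, Li and Ding (2026). Fine-tuning on self-generated and reward-weighted data. arXiv:2609.36945.
- Wasserman, Ramdas and Balakrishnan (2020). Universal inference. *PNAS* 117.
- Yang, Feng, Chen, Wu and Li (2025). Spend wisely: maximizing post-training gains in iterative synthetic data bootstrapping. arXiv:2501.18962.
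- Yi, Liu, Cheng and Xu (2025). Escaping model collapse via synthetic data verification. arXiv:2510.16657.

## Appendix A: Full Proofs

Statements about admission $n$ apply whenever that admission occurs. Write
$$u(\theta)=-\log C(\theta),\qquad v_i=-\log\nu_i=u(\phi_i)+\lambda_i,\qquad \bar v_n=\frac1n\sum_{i\le n}v_i .$$
The potential and its slack are
$$W_n=\bar v_n+\Gamma(n)\ge0,\qquad D_n=\bar v_n+\frac{K(n)}n-u(\phi_{n+1}).$$
Thus $W_n=u(\phi_{n+1})+D_n+b/n$.

### A.1 Proofs of Theorem 1 and Corollary 2

We use the following principle. Before each draw, choose from the past a function $F\ge0$ whose mean, conditional on admission, is at most one. Let $F_i$ be the choice for the draw that became $x_i$. The product of the $F_i(x_i)$ so far is a supermartingale indexed by draws, since a rejected draw leaves it unchanged. Ville's maximal inequality gives
$$\mathbb P\Big(\exists n:\ \prod_{i\le n}F_i(x_i)\ge e^y\Big)\le e^{-y}.\tag{1}$$

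For $\theta,\theta'\in\Theta$ and $\|z\|\le1$, define
$$g_{\theta,\theta'}(a)=\frac1G\int_0^1\nabla\log p_{\theta+s(\theta'-\theta)}(a)\,ds,\qquad \pi(a)=p_\theta(a)\,e^{-2\langle z,g_{\theta,\theta'}(a)\rangle}.$$
Write $\pi(\cdot\mid\mathcal E_i)$ for the normalised restriction of $\pi$ to $\mathcal E_i$.

**Lemma 6.** *There is an event $\Omega_\delta$ of probability at least $1-\delta$ on which, for all $n\ge1$ and all such $\pi$,*
$$\sum_{i\le n}\log\frac{\pi(x_i\mid\mathcal E_i)}{e_i(x_i)}\le K(n)-\Delta .\tag{2}$$

*Proof.* Moving each of $\theta,\theta',z$ by at most $\epsilon$ changes $\log\pi(a)$ by at most $G\epsilon+4\epsilon\le5G\epsilon$. For fixed $n$, take $\epsilon=1/(5Gn)$. The triples have an $\epsilon$-net of size at most $(1+2/\epsilon)^{3d}\le(11Gn)^{3d}$. Passing to the net changes each summand by at most $2/n$.

At each net point apply (1) with $F_i=\pi(\cdot\mid\mathcal E_i)/e_i$ and $e^{-y}=\delta/(2n^2(11Gn)^{3d})$. Then $y+2=K(n)-\Delta$. A union bound over net points and $n$ finishes the proof. ∎

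**Lemma 7.** *On $\Omega_\delta$, if $n\ge1$ and $n_t\le n\le n_{t+1}$, then*
$$u(\theta_t)\le\bar v_n+K(n)/n\le W_n .\tag{3}$$
*In particular $D_n\ge0$. Moreover,*
$$W_{n+1}\le W_n+\frac{\lambda_{n+1}-D_n}{n+1}.\tag{4}$$

*Proof.* Throughout the process, the current parameter $\theta$ and current admission count $n$ satisfy
$$\sum_{a\in\mathcal L}\log p_\theta(a)+\sum_{i\le n}\log p_\theta(x_i)\ \ge\ \sum_{a\in\mathcal L}\log p_{\theta_0}(a)+\sum_{i\le n}\log p_{\phi_i}(x_i).$$
Indeed, equality holds initially, an admission adds the same term to both sides, and fine-tuning cannot lower the left side. Since $p_\theta(\mathcal E_i)\le C(\theta)$, it follows that
$$\sum_{i\le n}\log\frac{p_\theta(x_i\mid\mathcal E_i)}{e_i(x_i)}\ge n\big(u(\theta)-\bar v_n\big)-\Delta .\tag{5}$$
Comparing with (2) at $z=0$ proves (3).

For (4), the definitions give
$$\bar v_{n+1}-\bar v_n=\frac{K(n)/n-D_n+\lambda_{n+1}}{n+1}.$$
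Also $\Gamma(n)=\int_n^\infty K(x)x^{-2}dx$ and $K$ is non-decreasing, so $\Gamma(n)-\Gamma(n+1)\ge K(n)/(n(n+1))$. Combining these gives (4). ∎

**Proof of Theorem 1.** We may assume $m\ge1$. The first $m$ admissions use $\theta_0$, so $W_m=\log(1/\rho_0)+\Gamma(m)+\Pi_m$. Summing (4) gives, for $n\ge m$,
$$W_n+\sum_{i=m}^{n-1}\frac{D_i}{i+1}\le\log\frac1{\rho_0}+\Gamma(m)+\Pi_n .\tag{6}$$
Now apply (3) with $n=n_t$.

For a finite family, (1) and a union bound give (2) for every $\pi=p_\theta$, with the constant $K=\log(|\Theta|/\delta)+\Delta$. The rest is unchanged, with $b=0$.

The only property of fine-tuning used was that it does not lower the likelihood. The proof also permits unequal batch sizes. ∎

**Proof of Corollary 2.** Condition on the history before cycle $s$ and regard the whole current corpus as static. Then $\Delta=0$, because $\theta_s$ maximises its likelihood.

If $C_s\le8\Gamma(N)$, there is nothing to prove. Otherwise $NC_s\ge8\log(1/\delta)$. By Chernoff's bound, cycle $s$ then admits $m'\ge NC_s/2$ programs with probability at least $1-\delta$. Since $m'\le N$, this gives $\Gamma(m')\le2\Gamma(N)/C_s$. Theorem 1 yields $C_t\ge C_s(1-\Gamma(m'))\ge C_s-2\Gamma(N)$ for all $t>s$. ∎

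### A.2 Proof of Theorem 3

**Lemma 8.** *On $\Omega_\delta$, for $n\ge1$,*
$$r(\phi_{n+1})^2\le6D_n+3\ell^2/n^2+12\lambda_{n+1}.$$

*Proof.* Let $\theta=\phi_{n+1}$ and fix $\theta'\ne\theta$. Put $w=(\theta'-\theta)/\|\theta'-\theta\|$ and
$$f=\frac{\log(p_{\theta'}/p_\theta)}{G\|\theta'-\theta\|}=\langle w,g_{\theta,\theta'}\rangle\in[-1,1].$$
Let $\mu_i$ be the mean of $f$ under $p_\theta(\cdot\mid\mathcal E_i)$, and set
$$y=\Big[\frac1n\sum_{i\le n}(\mu_i-f(x_i))\Big]_+\le2 .$$
Take $z=yw/2$, so that $\pi=p_\theta e^{-yf}$. Hoeffding's lemma gives
$$\log\pi(x_i\mid\mathcal E_i)\ge\log p_\theta(x_i\mid\mathcal E_i)+y(\mu_i-f(x_i))-y^2/2 .$$
Summing and using (2) and (5), we obtain $n(u(\theta)-\bar v_n)+ny^2/2\le K(n)$. Hence $y^2\le2D_n$.

Next, $\sum_{i\le n}f(x_i)\le\ell$. In cycle $0$ this holds because $n\le N$. In later cycles, optimality of $\theta$ makes the sum of $f$ over its training corpus non-positive. Removing $\mathcal L$ and adding at most $N$ new programs raises that sum by at most $\ell$.

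Finally, $\mathcal E_i\supseteq\mathcal E_{n+1}$. So $p_\theta(\cdot\mid\mathcal E_i)$ is within total variation $1-e^{-\lambda_{n+1}}\le\sqrt{\lambda_{n+1}}$ of $p_\theta(\cdot\mid\mathcal E)$. Altogether,
$$\mathbb E_{p_\theta(\cdot\mid\mathcal E)}f\le\sqrt{2D_n}+\ell/n+2\sqrt{\lambda_{n+1}} .$$
Take the supremum over $\theta'$ and square. ∎

**Proof of Part 1.** Divide Lemma 8 by $n+1$ and sum over $\ell\le n<n_t$. Since $\ell\ge m$, inequality (6) controls the terms in $D_n$, and those in $\lambda_{n+1}$ total at most $12\Pi_{n_t}$. The claim follows from
$$\sum_{n\ge\ell}\frac{\ell^2}{n^2(n+1)}\le1,\qquad \sum_{n=\ell}^{n_t-1}\frac1{n+1}\ge\log\frac{n_t}{2\ell}.\qquad∎$$

Let $\sigma(\theta)$ be the distance from $-\nabla u(\theta)$ to the normal cone of $\Theta$ at $\theta$. We use Theorem 3.1 of Bolte, Daniilidis and Lewis (2007), applied to $u$ extended by $+\infty$ outside $\Theta$, in the following form.

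> If $u$ is analytic near the compact convex semialgebraic set $\Theta$ and $\sigma(\bar\theta)=0$, then there are $\vartheta\in(1/2,1)$ and $A_0$ such that $|u(\theta)-u(\bar\theta)|^\vartheta\le A_0\sigma(\theta)$ for all $\theta\in\Theta$ near $\bar\theta$.

**Lemma 9.** *The set $\mathcal U=\{-\log c:c\in\mathcal V\}$ is finite. There are $c_0>0$ and $\beta\in(1,2)$ such that $r(\theta)^2\ge c_0\operatorname{dist}(u(\theta),\mathcal U)^\beta$ on $\Theta$.*

*Proof.* We have $-\nabla u(\theta)=\mathbb E_{p_\theta(\cdot\mid\mathcal E)}\nabla\log p_\theta$. Also, $\sigma(\theta)$ is the supremum of $\langle-\nabla u(\theta),w\rangle_+$ over feasible unit directions $w$. Letting $\theta'\to\theta$ along such directions shows that $\sigma\le Gr$.

For fixed $\theta'$, the quotient defining $r$, set to zero at $\theta=\theta'$, is lower semicontinuous. Hence so is $r$, and its zero set is compact.

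Cover this zero set by finitely many open neighbourhoods from the quoted theorem, centred at zeros of $r$. In each neighbourhood, all zeros have the same value of $u$, so $\mathcal U$ is finite. Since $u$ is bounded, the claimed inequality holds on these neighbourhoods with $\beta$ equal to twice the largest exponent. On their compact complement, $r$ is bounded away from zero. ∎

Define $\alpha>0$ by $1+\alpha=1/(\beta-1)$.

**Lemma 10.** *Let $c\in(0,C_{\max})\setminus\mathcal V$. There is $A$, depending only on $c,c_0,\beta,\mathcal V,d,\ell$, such that the following holds on $\Omega_\delta$. If $1\le j<J$ and $W_n\le\log(1/c)$ for $j\le n\le J$, then*
$$W_J\le\log\frac1{c^+}+A\Big(\log\frac{J+1}{j+1}\Big)^{-1-\alpha}+2\sum_{j<i\le J}\frac{\lambda_i}i .$$

*Proof.* Put $u_+=\log(1/c^+)$ and $u_-=\log(1/c)$. The finite set $\mathcal U$ misses $(u_+,u_-]$. Lemma 9 therefore gives $c_1>0$ such that $r(\theta)^2\ge c_1(u(\theta)-u_+)_+^\beta$ whenever $u(\theta)\le u_-$.

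Define
$$z_n=W_n-u_++\frac1n-2\sum_{j<i\le n}\frac{\lambda_i}i,\qquad R_n=D_n+\frac1n+\lambda_{n+1}.$$
By (4), $z_{n+1}\le z_n-R_n/(n+1)$ for $j\le n<J$. On the other hand,
$$z_n\le\big(u(\phi_{n+1})-u_+\big)_++D_n+\frac{b+1}n .$$
Both $u(\phi_{n+1})$ and $D_n$ lie in $[0,u_-]$. Raise the last bound to the power $\beta>1$ and apply Lemma 8 to its first term. This gives $(z_n)_+^\beta\le A_1R_n$, where $A_1$ has the stated dependence.

If $z_J\le0$, the lemma follows at once. Otherwise $z_j,\dots,z_J$ are all positive, and convexity of $z\mapsto z^{1-\beta}$ gives
$$z_{n+1}^{1-\beta}\ge z_n^{1-\beta}+\frac{\beta-1}{A_1(n+1)} .$$
Summing yields $z_J^{1-\beta}\ge\frac{\beta-1}{A_1}\log\frac{J+1}{j+1}$, which proves the lemma. ∎

**Proof of Part 2.** If $c\in\mathcal V$, use Theorem 1. Otherwise (6) gives $W_n\le\log(1/c)$ for $m\le n\le n_t$. Apply Lemma 10 with $j=\ell$ and $J=n_t$, and then (3). ∎

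**Proof of Part 3.** *Convergence.* Fix $\epsilon>0$. Choose $k$ with $8\Gamma(kN)\le\epsilon$, where $\Gamma$ is computed with $\delta=1/4$ and $\Delta=0$. Condition on the history $\mathcal G_s$ before a cycle $s\ge1$, and put $Z=\liminf_tC_t$.

Let $\mathbb Q$ be the law of a modified process. It takes the next $kN$ draws from $p_{\theta_s}$, refits once to obtain $\theta_{s+k}$, and then continues normally. The proof of Corollary 2, with first batch $kN$, gives $\mathbb Q(Z\ge C_s-\epsilon)\ge1/2$.

Under both laws, $\theta_{s+k}$ and its corpus are the same function of these $kN$ draws, and the later dynamics agree. Every ratio $p_\theta(a)/p_{\theta'}(a)$ is at least $e^{-2G}$. Hence
$$\mathbb P(Z\ge C_s-\epsilon\mid\mathcal G_s)\ge\tfrac12e^{-2GkN}\qquad\text{for all }s\ge1 .$$
For rational $y$, Lévy's zero–one law says that $\mathbb P(Z\ge y-\epsilon\mid\mathcal G_s)$ converges to the indicator of that event. On $\{\limsup_sC_s>y\}$, the display prevents convergence to zero. So $Z\ge y-\epsilon$ almost surely there. As $y$ and $\epsilon$ are arbitrary, $C_t$ converges almost surely. Call its limit $C^*$.

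*Fixed points.* Since $\min_\theta C(\theta)>0$, the martingale strong law gives $n_t=\Theta(t)$ almost surely. Also, almost surely one of the events $\Omega_{1/2},\Omega_{1/3},\dots$ occurs. Work on that event.

Here $v_i=u(\phi_i)\to\log(1/C^*)$, so $W_n\to\log(1/C^*)$ and $D_n\to0$. Lemma 8 gives $r(\phi_n)\to0$. For $t\ge1$ we have $\theta_t=\phi_{n_t+1}$, because the fit changes only when the corpus does. By lower semicontinuity, every limit point of $(\theta_t)$ has $r=0$. Thus $C^*\in\mathcal V$.

*Rate.* Choose $c<C^*$ with no level in $[c,C^*)$. For some $j$, we have $W_n\le\log(1/c)$ for all $n\ge j$. Lemma 10, inequality (3) and $n_t=\Theta(t)$ give the claimed rate. ∎

### A.3 Proof of Theorem 4

*Concentration.* Let $F=p_{\theta'}/p_\theta\in[0,\kappa]$. For fixed $n$ and $F$, Hoeffding's lemma and (1) give
$$\sum_{h\le n}\big(\mathbb E_{e_h}F-F(x_h)\big)\le\kappa\sqrt{nK(n)/2}$$
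with probability at least $1-e^{-K(n)}$. Passing to the net of Lemma 6 changes this sum by at most $\kappa$. So with probability at least $1-\delta$, for all $n,\theta,\theta'$,
$$\sum_{h\le n}\mathbb E_{e_h}F\le\sum_{h\le n}F(x_h)+2\kappa\sqrt{nK(n)} .\tag{7}$$
Work on the intersection of this event with $\Omega_\delta$.

Put $j=\lfloor\sqrt J\rfloor$ and $\epsilon_i=\kappa\ell/i+2\kappa\sqrt{K(i)/i}$. Since $b\le K(1)$, we can choose $n_0\le(\kappa\ell K(1))^{O(1)}$ so that $J\ge n_0$ implies
$$j\ge\ell,\qquad \frac1j+\kappa\sum_{i>j}\frac{\epsilon_i}i\le1,\qquad \Gamma(j)\le\frac1{\log J},\qquad \sum_{j<i\le J}\frac1i\ge\frac25\log J .$$

*First inequality.* Let $p^*\in\mathcal F$ attain $\nu^*$. Put $e^*=p^*(\cdot\mid\mathcal E_J)$ and $\Lambda_i=\sum_{h\le i}e_h$.

Fix $j<i\le J$ and let $F=p^*/p_{\phi_i}$. Since $i>N$, the parameter $\phi_i$ is a fitted one. Differentiating its training log-likelihood along the segment from $p_{\phi_i}$ to $p^*$ shows that $F$ has average at most one over its training corpus. Hence $\sum_{h\le i}F(x_h)\le i+\kappa\ell$, and (7) gives
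$$\sum_a\Lambda_i(a)F(a)\le i(1+\epsilon_i).$$
On $\mathcal E_J\subseteq\mathcal E_i$ we have $e_i=p_{\phi_i}/\nu_i$. Therefore $\mathbb E_{e^*}[\Lambda_i/e_i]\le i(1+\epsilon_i)\nu_i/\nu^*$. Using $-\log(1-x)\ge x$, Jensen's inequality and $\nu^*\le\kappa\nu_i$,
$$\mathbb E_{e^*}\log\frac{\Lambda_i}{\Lambda_{i-1}}\ \ge\ \mathbb E_{e^*}\frac{e_i}{\Lambda_i}\ \ge\ \frac{\nu^*}{i\nu_i(1+\epsilon_i)}\ \ge\ \frac{\nu^*}{i\nu_i}-\frac{\kappa\epsilon_i}i .$$
Sum over $j<i\le J$. On $\mathcal E_J$ we have $\Lambda_j\ge jp^*/\kappa$, and Jensen's inequality gives $\mathbb E_{e^*}\log(\Lambda_J/p^*)\le\log(J/\nu^*)$. The left sides therefore total at most $\log(J/j)+\log(\kappa/\nu^*)$. Since $\log(J/j)\le1/j+\sum_{j<i\le J}1/i$, the first inequality follows.

*Second inequality.* Put $v^*=-\log\nu^*$. For $i\le J$, we have $v_i-v^*\le\nu^*/\nu_i-1$ and $0\le v_i\le B$. The identity $\bar v_i-\bar v_{i-1}=(v_i-\bar v_{i-1})/i$ gives
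$$\sum_{j<i\le J}\frac{\bar v_{i-1}-v^*}i=\sum_{j<i\le J}\frac{v_i-v^*}i+\bar v_j-\bar v_J\le2B .$$
So some $n\in[j,J)$ has $\bar v_n\le v^*+5B/\log J$. As $\Gamma(n)\le1/\log J$ and $B\ge1$, we get $W_n\le v^*+6B/\log J$. By (3) and (4), $u(\theta_t)\le W_J\le W_n+\Pi_J$, as required.

With the filter off, $n_t\to\infty$ almost surely. Since $\delta$ is arbitrary, $C_t\to C_{\max}$ almost surely. ∎

### A.4 Proof of Theorem 5

In Parts 1 and 2, all unassigned mass goes to a single non-elite program, $\mathcal L=\emptyset$, and the process starts from $p_0$.

**Part 1.** Choose a rational $\gamma=h/k\in(0,1)$ with $2\delta\le J\gamma^N<5\delta/2$. Let $\mathcal E=\{1,\dots,k\}^J$ and $H_j=\{a\in\mathcal E:a_j\le h\}$. The model $p_0$ spreads mass $1-\epsilon$ uniformly over $\mathcal E$. For $1\le j\le J$, the model $p_j$ gives mass $1/|\mathcal E|$ to each point of $H_j$ and $\epsilon/|\mathcal E|$ to each other elite point.

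The coordinates of a uniform elite draw are independent. So the whole first batch lies in some $H_j$ with probability
$$(1-\epsilon)^N\big(1-(1-\gamma^N)^J\big)\ge(1-\epsilon)^N(1-e^{-2\delta}),$$
which exceeds $\delta$ for small $\epsilon$. On this event $m=N$ and $p_0$ is not a maximiser, so $C_1\le\gamma+\epsilon$. Since $\gamma<(5\delta/(J+1))^{1/N}$, a small enough $\epsilon$ gives the claim.

**Part 2.** Let $\mathcal E$ consist of one heavy program and $N^2$ light ones. The model $p_0$ gives the heavy program mass $(1-\eta)/2$ and spreads $\eta/2$ uniformly over the light ones. For $p_1$, these masses are $\epsilon\eta/2$ and $(1+\epsilon)\eta/2$.

With probability tending to one, $m\ge\eta N/4$ and the heavy program is among the first $\sqrt N$ admissions. Every later admission in that cycle has $\lambda_i=\log(1/\eta)+O(1/N)$, and the earlier $\lambda_i$ are no larger. Hence $\Pi_m\to\log(1/\eta)$.

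The likelihood ratio of $p_1$ to $p_0$ is $(1+\epsilon)^{m-1}\epsilon\eta/(1-\eta)$, which tends to infinity. So $p_1$ is selected and $C_1=(1+2\epsilon)\eta\rho_0$.

**A common calculation for Parts 3 and 4.** Both instances have a statistic $X:\mathcal A\to[-1,1]$ and are parametrised by its mean $y$. Fine-tuning returns $y=\chi(Y)$, where $Y$ is the corpus average of $X$ and $\chi$ clips to the allowed interval. The elite mean of $X$ is $y+h(y)$ for a Lipschitz function $h$. The initial model is fitted to $\mathcal L$, and $M=|\mathcal L|\ge N$ will be large.

Let $Y_n$ be the average of $X$ over $\mathcal L$ and $x_1,\dots,x_n$. Put $H(Y)=\chi(Y)+h(\chi(Y))-Y$. Then
$$Y_n=Y_{n-1}+\frac{H(Y_{n-1})+\xi_n+\omega_n}{M+n},\qquad \xi_n=X(x_n)-\mathbb E_{e_n}X .$$
The term $\omega_n$ accounts for the at most $N$ admissions since the last refit. It satisfies $|\omega_n|=O(N/(M+n))$, with a constant depending only on the Lipschitz constant of $h$.

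The martingale series $\sum_i\xi_i/(M+i)$ converges almost surely. By Hoeffding's lemma and (1), its tail beyond $n$ exceeds $(M+n)^{-1/3}$ in absolute value with probability at most $2\exp(-(M+n)^{1/3}/2)$. For large $M$, a union bound therefore gives, with probability at least $0.9$,
$$|T_n|\le2(M+n)^{-1/3}\ \text{ for all }n\ge0,\qquad T_n:=\sum_{i>n}\frac{\xi_i+\omega_i}{M+i}.$$
Work on this event. The corrected sequence $Z_n=Y_n+T_n$ satisfies
$$Z_n=Z_{n-1}+\frac{H(Y_{n-1})}{M+n}.\tag{8}$$
Write $s_n=\sum_{i\le n}1/(M+i)$. Then $s_n\le\log(1+t)$ for $n\le Nt$.

**Part 3.** A program consists of $k$ independent tokens $a_j\in\{\pm1\}$ with logits $\pm\theta$, where $\theta\in[-1,1]$. This is a rank-one update of the output layer of a model with constant hidden state. Here $X$ is the average token and $y=\tanh\theta$.

Let $\mathcal E=\{a:\prod_ja_j=-1\}$. From $\mathbf 1_{\mathcal E}=(1-\prod_ja_j)/2$ we obtain
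$$C=\frac{1-y^k}2,\qquad h(y)=\frac{y-y^{k-1}}{1-y^k}-y=-\frac{y^{k-1}(1-y^2)}{1-y^k}.$$
Take $X=1/2$ on $\mathcal L$, so that $Z_0\in[0.4,0.6]$ for large $M$. We show by induction that
$$0<Z_n\le0.6,\qquad a_-s_n\le Z_n^{2-k}-Z_0^{2-k}\le a_+s_n,\tag{9}$$
with constants $a_\pm>0$ depending only on $k$.

Assume (9) at $n-1$. It bounds $Z_{n-1}$ below by a constant times a negative power of $\log(M+n)$. For large $M$, this gives $|T_{n-1}|\le Z_{n-1}/10$. Hence $Y_{n-1}\in[0.9Z_{n-1},1.1Z_{n-1}]\subset(0,2/3)$, and no clipping occurs. It follows that
$$\tfrac59(0.9)^{k-1}\le\frac{-H(Y_{n-1})}{Z_{n-1}^{k-1}}\le(1.1)^{k-1}.$$
For large $M$, (8) then gives $Z_n\in[Z_{n-1}/2,Z_{n-1}]$. By the mean value theorem, $(M+n)(Z_n^{2-k}-Z_{n-1}^{2-k})$ lies between two positive constants depending only on $k$. Taking these as $a_\pm$ proves (9).

Consequently $C_{\max}-C_t=Y_{n_t}^k/2$ is bounded above and below by constant multiples of $(1+s_{n_t})^{-k/(k-2)}$. Since $s_{n_t}\to\infty$ almost surely and $s_{n_t}\le\log(1+t)$, both claims follow.

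**Part 4.** The first token $X\in\{\pm1\}$ has mean $y\in[-1/2,1/2]$. A second token marks the program as elite with probability $(1+\epsilon X)/2$, where $\epsilon=1/(16\log(T+2))$. The family is affine in $y$, with $\kappa=3$ and $G=4$, and
$$C=\frac{1+\epsilon y}2,\qquad h(y)=\frac{\epsilon(1-y^2)}{1+\epsilon y}\in[0,2\epsilon].$$
The Lipschitz constant of $h$ is bounded independently of $T$, so $M$ need not depend on $T$. Take $Y_0=0$ and $M$ large enough that $|T_n|\le1/16$ for all $n$.

By (8) and induction, $|Y_n|\le1/8+2\epsilon s_n\le1/4$ for $n\le NT$. Hence $C_{\max}-C_t\ge\epsilon/8$ for $t\le T$.

**Rejecting repeats.** Append to every program an independent uniform identifier from a set of size $I$, and give the programs in $\mathcal L$ distinct identifiers. This changes none of $C(\cdot),r(\cdot),d,G,\kappa$. Up to cycle $T$, an identifier repeats with probability at most $(M+NT)^2/I$, which is below $0.1$ for large $I$. Otherwise the runs with and without the filter coincide. ∎

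## Appendix B: Extended Remarks

**When the price is small.** Suppose each stored program makes inadmissible a set of mass at most $\zeta$ under every $p_\theta(\cdot\mid\mathcal E)$, and nothing else is excluded. If $(|\mathcal L|+n)\zeta\le1/2$, then $\lambda_i\le2(|\mathcal L|+i)\zeta$ for $i\le n$. Hence $\Pi_n\le2\zeta\big(n+|\mathcal L|(1+\log n)\big)$, which is negligible while the corpus is much smaller than $1/\zeta$.

**Saturation.** A filter that rejects exact repeats eventually admits nothing. A program still admissible after $t$ cycles has never been drawn. So the admissible set is non-empty with probability at most $|\mathcal E|(1-p_{\min})^{Nt}$, where $p_{\min}=\min_{\theta,a}p_\theta(a)$. The generator then stays at the fit to the terminal corpus. Because $p_{\min}\le1/|\mathcal A|$, this geometric bound is vacuous until the number of draws is comparable to the size of the program space. The finite-time bounds of Section 4 do not wait for saturation.

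**Local optimisers.** Suppose each fine-tuning run ends at a stationary point of the training likelihood on $\Theta$ that is no worse than its warm start. Then Parts 1 and 2 of Theorem 3 hold with $r$ replaced by $\sigma/G$ and $\mathcal V$ by $\{C(\theta):\sigma(\theta)=0\}$. In Lemma 8, take $f=\langle w,g_{\theta,\theta}\rangle$ for a feasible unit direction $w$; stationarity makes its sum over the training corpus non-positive. The remaining steps are unchanged, since $\sigma$ is also lower semicontinuous.
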